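# Expected utility in stochastic extensive form: Majorised monitoring and real-valued measurable cardinals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strategy in a stochastic extensive form is an arbitrary map from endogenous information sets to available choices, so its outcome need not be measurable. We ask which finite-horizon Borel games can be written in this form, with the same moves and the same strategic possibilities, so that every strategy profile has an outcome distribution. The answer is complete when each decision rests on exogenous information and one signal about earlier actions. Such a form then exists if and only if the laws of each signal are bounded by one σ-finite measure, or there is a real-valued measurable cardinal. Under the latter hypothesis, every finite-horizon Borel game has such a form. For perfect observation of a real-valued action, existence is therefore equivalent to that hypothesis. Games of the one-signal class can be approximated by forms with finitely many endogenous information sets if and only if the laws of each signal are uniformly integrable.

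## Introduction

Rapsch's theory of stochastic extensive forms [16, 17] describes a dynamic game by one random scenario and one decision tree per scenario. Exogenous information, about the scenario, is given by σ-algebras. Endogenous information, about the position in the tree, is given by information sets. As in the classical theory of Alós-Ferrer and Ritzberger [1], a strategy may assign any available choice to each endogenous information set. No measurability condition is imposed on this assignment. Expected utility, however, requires the outcome to be a measurable function of the scenario.

The two requirements conflict. If a leader draws a real number at random and a follower observes it, the follower may respond with a non-measurable function. The difficulty goes back to Aumann [2, 3], and the customary remedy is to delete such strategies. In [16, Subsection 3.3] they are kept. The conflict is presented there as a tension between fine endogenous information and non-trivial preferences, and approximation by forms with coarse endogenous information is suggested.

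The counterexample, however, concerns only one way of writing the game. The theory allows many others, because the information set containing a node may depend on the scenario, and the exogenous information may depend on the information set. This raises a question which seems not to have been asked: *which games can be written as a stochastic extensive form in which every strategy profile has an outcome distribution?* We require the form to have the moves of the given game and the same strategic possibilities, and call it a *realisation*.

All games considered have finite horizon and standard Borel data. Call a family of probability measures *majorised* if one σ-finite measure lies above all its members. We prove three results.

– If the signals are majorised, and each signal without a finite majorant is fully revealed to all decisions that use it, then there is a realisation with countably many endogenous information sets (Theorem 2.2).

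– If there is a real-valued measurable cardinal, then every game has a realisation (Theorem 2.3).

– If there is no such cardinal, then a realisation can exist only if, at each decision, the laws of the observation under all fixed earlier actions are majorised (Theorem 2.4).

When each decision rests on exogenous information and one signal about earlier actions, these results give an exact criterion (Theorem 3.2). The boundary runs between familiar models. Let a follower observe the leader's action in $[0,1]$ with additive $\chi^2$-distributed noise. With two degrees of freedom, a realisation exists in ZFC. With one degree of freedom, its existence is equivalent to that of a real-valued measurable cardinal. For the same class of games, we determine when approximation by finitely many information sets is possible, uniformly over all bounded payoffs (Theorem 3.3).

Absolute continuity of information has long been assumed for other purposes, by Milgrom and Weber [15] for equilibrium existence and by Witsenhausen [23] for static reduction. Greinecker, Meier and Podczeck [9] prove existence of sequential equilibria under hypotheses that include a finite majorant for each signal. These works take measurable strategies as given. Here a majorant turns out to be what is needed to dispense with that restriction, and absolute continuity alone is not enough. Khan, Pedersen and Stinchcombe [14] remove measurability restrictions in strategic form by giving up countable additivity, which we retain.

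Several tools are borrowed. With a finite majorant, rejection sampling selects an index that is independent of the input and the output; see [20, Lemma 2]. The mass of the least majorant is the Shtarkov integral, whose logarithm is known as maximal leakage [7, 11]. We extend the sampling scheme to σ-finite majorants and to several observers. Random permutations of samples are used for a related purpose in [18]. Lemma A.4 is an elementary relative of Kunen's Fubini theorem [8, §543]. Lemma A.6 uses a standard argument from the comparison of experiments [21], and Lemma A.7 is a case of the open colouring theorem for analytic sets [6].

Two remarks on scope are in order. First, we compare *ex ante* outcome distributions, and hence Nash equilibria; beliefs off the path of play are not treated. Second, outside the one-signal class our necessary and sufficient conditions need not agree. All proofs are in the appendix, ordered by section.

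## Notation

– A *Borel space* is a non-empty standard Borel space, and $\mathscr U(Z)$ is the σ-algebra of universally measurable subsets of $Z$.

– A *kernel* is a probability kernel, Borel unless stated otherwise.

– For a signed measure $\rho$, $\rho^+$ is its positive part and $\|\rho\|$ the mass of $|\rho|$.

– $X_{<n}=X_0\times\dots\times X_{n-1}$, and $\mathbb N^*=\{1,2,\dots\}$.

We work in ZFC. Standard facts on compositions and integrals of universally measurable maps and kernels are used as in [4, Section 7.7].

## 1 Games and their realisations

### 1.1 Preliminaries: Stochastic extensive forms

We use the notion of [16, Definition 1.7]. A stochastic extensive form on $(\Omega,\mathscr E)$ is based on a forest of subsets of an outcome set $W$, with one tree for each scenario $\omega\in\Omega$. Moves in different trees are bundled into *random moves*, which are sections defined on events. An agent's random moves are grouped into *endogenous information sets* $\mathfrak p$.

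All random moves in $\mathfrak p$ have the same domain $D_{\mathfrak p}$. They also carry the same σ-algebra $\mathscr F_{\mathfrak p}\subseteq\mathscr E$ on $D_{\mathfrak p}$, the *exogenous information*. Choices are sets of outcomes adapted to it. A strategy selects one available choice at each endogenous information set of the agent. In a well-posed form, a strategy profile $s$ induces exactly one outcome $\operatorname{Out}^s(\omega)$ from the root of each tree.

### 1.2 Definition: Borel games

**Definition 1.1.** A *Borel game* $G$ consists of Borel spaces $X_0,\dots,X_N$, a probability measure $P_0$ on $X_0$, and a division of the steps $1,\dots,N$ into *decision steps*, forming the set $M$, and *chance steps*, together with:

1. for each chance step $m$, a kernel $K_m$ from $X_{<m}$ to $X_m$;
2. for each $n\in M$, an agent $i(n)$ and a Borel *observation map* $f_n\colon X_{<n}\to Z_n$ into a Borel space.

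We require $|X_n|\ge2$ for $n\in M$.

At step $n\in M$, the agent sees $z_n=f_n(x_{<n})$, which includes whatever is remembered, and selects $x_n$. A *behaviour rule* is a universally measurable kernel $\sigma_n$ from $Z_n$ to $X_n$. A profile $\sigma=(\sigma_n)_{n\in M}$ induces a law $P^\sigma$ on $X=X_0\times\dots\times X_N$. Payoffs are left unspecified.

Let $A=\prod_{n\in M}X_n$, and let $A_{<n}$ be the product over decision steps before $n$. For $a\in A_{<n}$, let $L^n_a$ be the law of $z_n$ when the earlier actions are fixed at $a$. Then $L^n$ is a kernel.

### 1.3 Definition: Realisations

**Definition 1.2.** A stochastic extensive form *follows the moves of* $G$ if the following conditions hold.

1. $W=\Omega\times A_*\times A$ for a non-empty set $A_*$. The nodes are obtained by fixing $\omega$ and an initial segment of $(a_*,(a_n)_{n\in M})$. The action $a_n$ is chosen by $i(n)$ alone. If $|A_*|>1$, then $a_*$ is chosen by an additional *idle* agent.
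2. Each endogenous information set $\mathfrak p$ of an agent of $G$ consists of moves of a single step $n$. With $W_{\mathfrak p}$ the union of these moves, the choices available at $\mathfrak p$ are exactly
$$c(\mathfrak p,g)=\{w\in W_{\mathfrak p}\mid a_n=g(\omega)\},\qquad g\colon D_{\mathfrak p}\to X_n\ \ \mathscr F_{\mathfrak p}\text{-measurable}.$$

A *rule* $s_n$ assigns an available choice to every endogenous information set of step $n$.

The scenario space and both kinds of information are left entirely free. The idle agent is allowed because the axioms force an information set to contain equally many moves in all scenarios of its domain. By the next definition, this agent has no influence on the outcome distribution.

**Definition 1.3.** Let $\varepsilon\ge0$. An *$\varepsilon$-realisation* of $G$ consists of:

– a well-posed stochastic extensive form on some $(\Omega,\mathscr E)$ that follows the moves of $G$, and a probability measure $\mathbb P$ on $\mathscr E$;

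– a map $\xi\colon W\to X$ with $\xi_n(w)=a_n$ for $n\in M$;

– for each $n\in M$, a relation $\sim_n$ between rules and behaviour rules in which every rule and every behaviour rule occurs.

Whenever $s_n\sim_n\sigma_n$ for all $n\in M$, and for every strategy of the idle agent, $\xi\circ\operatorname{Out}^s$ must be measurable, with law within distance $\varepsilon$ of $P^\sigma$ in the norm $\|\cdot\|$. A *realisation* is a $0$-realisation.

In a realisation, every strategy profile thus has an expected utility for every bounded Borel payoff on $X$. Moreover, a unilateral deviation on either side is related to a unilateral deviation on the other. Hence, for related profiles, $s$ is a Nash equilibrium if and only if $\sigma$ is.

Forms are conveniently specified by labelling their moves.

**Lemma 1.4.** *For each $n\in M$, let $\lambda_n$ be a map on $\Omega\times A_{<n}$. For each of its values $\ell$, let $\mathscr F_{n,\ell}\subseteq\mathscr E$ be a σ-algebra on*
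$$D_{n,\ell}=\{\omega\mid \lambda_n(\omega,a)=\ell\text{ for some }a\}.$$
*Then there is a well-posed stochastic extensive form following the moves of $G$ whose endogenous information sets at step $n$ are given by the fibres of $\lambda_n$, with exogenous information $\mathscr F_{n,\ell}$. The idle agent has one endogenous information set.*

## 2 Existence of realisations

### 2.1 Majorised monitoring

**Definition 2.1.** A family $(K_h)_h$ of probability measures is *majorised* if there is a σ-finite measure $\nu$, called a *majorant*, with $K_h\le\nu$ for all $h$.

A Borel game has *majorised monitoring* if each $n\in M$ admits a set $O_n$ of earlier chance steps such that:

1. $f_n$ depends only on $x_0$ and $(x_m)_{m\in O_n}$;
2. $K_m$ is majorised for all $m\in O_n$;
3. if $m\in O_n$ and $K_m$ has no finite majorant, then $x_m$ is a Borel function of $f_n(x_{<n})$.

Information about $x_0$ is unrestricted, and signals may be shared or remembered. Observation of an action from a countable set is modelled by a chance step that copies it. Every game with finite action sets can be brought into this form, by moving all chance into $x_0$ and copying each action.

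**Theorem 2.2.** *Every Borel game with majorised monitoring has a realisation with countably many endogenous information sets. One can take $\Omega$ to be a Borel space and $\mathscr E=\mathscr U(\Omega)$.*

In the construction, the scenario contains a list of candidate values for each signal, and earlier play selects one of them. The endogenous information set is a name for the selected candidate, and the exogenous information there reveals what the agent is to observe. The name must disclose nothing beyond that observation. Names given to different observers must also be conditionally independent, since they would otherwise serve as a correlation device.

### 2.2 Real-valued measurable cardinals

Consider the following hypothesis.

> **(RVM)** On the σ-algebra of all subsets of some set, there is a probability measure that vanishes on singletons.

It holds if and only if there is a real-valued measurable cardinal, two-valued measurable cardinals included [22; 8, §543]. If ZFC is consistent, it does not prove (RVM). The theory ZFC + (RVM) is equiconsistent with the existence of a measurable cardinal [19].

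**Theorem 2.3.** *Under (RVM), every Borel game has a realisation.*

Here the endogenous information set is the image of the observation under a random injection. Its law is defined on all sets of labels and does not depend on the observation. Arbitrary dependence of a strategy on the label then amounts to private randomisation.

### 2.3 Necessary conditions

**Theorem 2.4.** *Suppose that a Borel game has a realisation. If (RVM) fails, or if the realisation has countably many endogenous information sets, then $L^n$ is majorised for every $n\in M$.*

No regularity of the realisation is assumed in this theorem.

In the action path forms of [16, Section 2], endogenous information is a partition of past actions that does not depend on the scenario. The next result shows that this is too rigid, with or without (RVM).

**Proposition 2.5.** *Suppose that, in some realisation, the endogenous information set containing a move of step $n$ depends only on $a\in A_{<n}$. Then $a\mapsto L^n_a$ takes countably many values, and these are mutually singular.*

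## 3 Games with direct monitoring

### 3.1 Characterisation

**Definition 3.1.** A Borel game has *direct monitoring* if, for each $n\in M$,
$$f_n(x_{<n})=(g_n(x_0),x_{m(n)}),$$
where $g_n$ is Borel and $m(n)<n$ is a chance step whose kernel depends only on earlier actions. We write $K^n$ for that kernel, regarded as defined on $A_{<n}$.

The signal $x_{m(n)}$ may be trivial, private, or shared by several decisions.

**Theorem 3.2.** *Let $G$ have direct monitoring.*

1. *$G$ has a realisation with countably many endogenous information sets if and only if every $K^n$ is majorised.*
2. *$G$ has a realisation if and only if every $K^n$ is majorised or (RVM) holds.*

### 3.2 Approximation by coarse endogenous information

Call a kernel $K$ *uniformly integrable* if for each $\varepsilon>0$ there is a finite measure $\nu$ with $\|(K_a-\nu)^+\|\le\varepsilon$ for all $a$.

**Theorem 3.3.** *A game with direct monitoring has, for every $\varepsilon>0$, an $\varepsilon$-realisation with finitely many endogenous information sets if and only if every $K^n$ is uniformly integrable.*

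### 3.3 Simple examples

In the first three examples, a leader chooses $a$, and a follower observes $y\sim K_a$ and then acts. We use the following observation. Suppose that the $K_a$ have densities $k_a$ with respect to a σ-finite measure, and that $\sup_j k_{a_j}=\infty$ on a set of positive measure for some sequence $(a_j)$. Then $K$ is not majorised, because the absolutely continuous part of a σ-finite measure has a finite density.

**Example 3.4 (Perfect observation).** Let $y=a\in[0,1]$. The kernel is neither majorised nor uniformly integrable. The game of Aumann's counterexample therefore has a realisation if and only if (RVM) holds.

**Example 3.5 (Additive noise).** Let $y=a+\eta$, with $a\in[0,1]$. If $\eta$ has a bounded density, a multiple of Lebesgue measure is a majorant. This covers Gaussian noise, and $\chi^2$-noise with at least two degrees of freedom.

With one degree of freedom, the supremum of the densities over rational $a$ is infinite on $(0,1)$. A realisation then exists if and only if (RVM) holds. The family is norm compact, hence uniformly integrable, so Theorem 3.3 still provides approximations.

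**Example 3.6 (Brownian monitoring).** Let $a\in L^2[0,1]$ take values in $[-1,1]$, and let the follower observe the path $y_t=\int_0^t a_r\,dr+B_t$. The densities with respect to Wiener measure are
$$\exp\Big(\int a\,dy-\tfrac12\int a^2\Big).$$
They are bounded in $L^2$, so the kernel is uniformly integrable. Their supremum over dyadic step functions with values $\pm1$ is almost surely infinite, since Brownian paths have infinite variation. Again, approximations exist in ZFC, while an exact realisation exists if and only if (RVM) holds.

**Example 3.7 (Memory).** In any Borel game, suppose that an earlier action from an uncountable set is a Borel function of some $z_n$. This happens if an agent with perfect recall chooses a real number and moves again. Then $L^n$ contains uncountably many mutually singular measures, so it is not majorised. By Theorems 2.3 and 2.4, a realisation exists if and only if (RVM) holds.

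## Conclusion

Whether unrestricted strategies and expected utility can coexist depends on how actions are monitored. For finite-horizon games with direct monitoring, a σ-finite majorant makes them compatible, even with a continuum of actions and signals. Without a majorant, their compatibility is equivalent to a large cardinal hypothesis. The positive results rely on information sets that vary with the scenario, a freedom of stochastic extensive forms that action path forms do not use.

In the absence of (RVM), an exact criterion for arbitrary observation maps remains open. So does the corresponding question for equilibrium concepts involving beliefs off the path of play.

## Appendix A. Proofs

### A.1 Section 1

*Proof of Lemma 1.4.* Let $A_*=[0,1]$, and take the forest of Definition 1.2. Its trees have finite height and every move has at least two successors, so its maximal chains correspond to outcomes.

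For $\omega\in D_{n,\ell}$, the moves of step $n$ with label $\ell$ in scenario $\omega$ form a set of the cardinality of the continuum, because $a_*$ is free. Enumerate them bijectively as $\mathbf x_{n,\ell,v}(\omega)$, $v\in[0,1]$. The maps $\mathbf x_{n,\ell,v}$ and the root map are the random moves. Each move is a value of exactly one of them.

Put $\mathfrak p=\{\mathbf x_{n,\ell,v}\mid v\in[0,1]\}$, with exogenous information $\mathscr F_{n,\ell}$ and choices $c(\mathfrak p,g)$. As reference choices, take
$$c_E=\{w\in W_{\mathfrak p}\mid a_n\in E\}$$
for Borel sets $\emptyset\ne E\subsetneq X_n$. Treat the root in the same way, with the trivial σ-algebra.

Since $|X_n|\ge2$, the immediate predecessors of $c(\mathfrak p,g)$ and of $c_E$ are exactly the moves in $\mathfrak p$. These choices are therefore non-redundant and complete. The immediate predecessors of $c(\mathfrak p,g)\cap c_E$ are the moves in $\mathfrak p$ in scenarios with $g(\omega)\in E$. Hence $c(\mathfrak p,g)$ is adapted if and only if $g$ is $\mathscr F_{n,\ell}$-measurable. It remains to check the axioms of [16, Definition 1.7].

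(Ad 1, 2, 5): Choices with a common predecessor belong to the same $\mathfrak p$, and in each scenario they are equal or disjoint. Exactly one agent is active at each move, and each available choice meets that move. Exogenous information and reference choices are constant on $\mathfrak p$.

(Ad 3′, 4): Two disjoint nodes of one tree first differ in some action. Two constant choices at the move where that action is taken separate them. Likewise, every node strictly below a move lies in a constant choice available at that move.

(Ad 6): Suppose that an adapted choice has the moves in $\mathfrak p$ as its predecessors and agrees with a choice of the agent in each scenario that it meets. Comparing predecessors scenario by scenario shows that it equals $c(\mathfrak p,g)$ for some function $g$. Adaptedness makes $g$ measurable.

A forest of finite height is up-discrete and regular, so the form is well-posed [16, Corollary 3.13]. ∎

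### A.2 Section 2

Both existence proofs follow one scheme. We construct a probability space carrying independent uniform variables $u_n$, and a map $\xi\colon\Omega\times A\to X$ whose chance coordinates depend only on the scenario and earlier actions. We also construct labels $\lambda_n$ and maps $\zeta_{n,\ell}\colon D_{n,\ell}\to Z_n$ with
$$f_n(\xi_{<n}(\omega,a))=\zeta_{n,\lambda_n(\omega,a)}(\omega).$$
Let $\mathscr F_{n,\ell}$ be the inverse image of $\mathscr U(Z_n\times[0,1])$ under $(\zeta_{n,\ell},u_n)$, and apply Lemma 1.4.

By the factorisation lemma [12, Lemma 1.13], the rules at step $n$ are those given by arbitrary families $(t_\ell)_\ell$ of universally measurable maps $Z_n\times[0,1]\to X_n$. Along the play,
$$x_n=t_{\lambda_n}(z_n,u_n).$$

Each construction supplies probability measures $r_n(\cdot\mid z)$ on the labels. We put $s_n\sim_n\sigma_n$ if some family representing $s_n$ satisfies
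$$\sigma_n(z;E)=\int r_n(d\ell\mid z)\int_0^1 1_E(t_\ell(z,u))\,du. \tag{A.1}$$
Every behaviour rule is the law of $t(z,u)$, with $u$ uniform, for some universally measurable $t$ [12, Lemma 3.22]. It therefore occurs in the relation, with $t_\ell=t$ for all $\ell$.

Three things remain to be checked in each case: that $\mathscr F_{n,\ell}\subseteq\mathscr E$, that (A.1) is universally measurable in $z$, and that $\xi\circ\operatorname{Out}^s$ is measurable with law $P^\sigma$.

**Lemma A.1.** *Let $K$ be a kernel from $H$ to $Y$ with majorant $\nu$. Let $(Y_j)_{j\in J}$ be a Borel partition of $Y$ with $0<\nu(Y_j)<\infty$, where $J$ is an initial segment of $\mathbb N^*$. There are laws $q_j$ of full support on $\mathbb N^*$, a random element $R$ of a Borel space, and Borel maps $\eta_{j,k}(R)\in Y_j$ and $\kappa(h,R)\in J\times\mathbb N^*$ such that, for all $h,j,k$ and Borel $E$,*
$$\mathbb P\big(\kappa(h,R)=(j,k),\ \eta_{j,k}(R)\in E\big)=q_j(k)\,K_h(E\cap Y_j).$$

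*Proof.* Choose jointly Borel densities $\delta(h,\cdot)=dK_h/d\nu$ with values in $[0,1]$ [5, V.58].

We build a list of slots in rounds $p=1,2,\dots$. In round $p$, for each $j\in J$ with $j\le p$, append finitely many slots of class $j$. Give them positive weights of at most $2^{-p}/\nu(Y_j)$, so that the total weight of class $j$ becomes $1-2^{-p}$. Let $q_j(k)$ be the weight of the $k$-th slot of class $j$, and identify this slot with $(j,k)$.

Write $j(\tau)$ and $w_\tau$ for the class and weight of the $\tau$-th slot in the list, and put
$$\pi_\tau(h)=1-\sum_{\tau'<\tau}w_{\tau'}K_h(Y_{j(\tau')}).$$
If $\tau$ belongs to round $p$, no class has used more weight than $1-2^{-p}$. Thus
$$\pi_\tau(h)\ge2^{-p}\ge w_\tau\nu(Y_{j(\tau)}).$$

Let $R$ consist of independent candidates $\eta_\tau\sim\nu(\cdot\mid Y_{j(\tau)})$ and independent uniform variables $V_\tau$. Accept slot $\tau$ if
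$$V_\tau<\frac{w_\tau\,\nu(Y_{j(\tau)})\,\delta(h,\eta_\tau)}{\pi_\tau(h)}.$$
The right-hand side is at most one. Hence slot $\tau$ is accepted with $\eta_\tau\in E$ with probability $w_\tau K_h(E\cap Y_{j(\tau)})/\pi_\tau(h)$.

By induction, no slot before $\tau$ is accepted with probability $\pi_\tau(h)$. So $\tau$ is the first accepted slot and $\eta_\tau\in E$ with probability $w_\tau K_h(E\cap Y_{j(\tau)})$. For $E=Y$, these probabilities sum to one. Let $\kappa$ be the first accepted slot, or the first slot of the list if none is accepted. ∎

**Lemma A.2.** *Let $q$ be a law of full support on $\mathbb N^*$, and let $d\ge1$. There are a countable set $\Gamma$ and random injections $e_1,\dots,e_d\colon\mathbb N^*\to\Gamma$ with the following property. If $k\sim q$ is independent of them, then $e_1(k),\dots,e_d(k)$ are independent and identically distributed.*

*Proof.* Let $G_1,\dots,G_d$ be independent, with
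$$\mathbb P(G_i\ge g)=q(\{g,g+1,\dots\})^{1/d}.$$
Their minimum has law $q$. For each $k$, draw $(G_{k,i})_i$ from their conditional law given that the minimum is $k$. Independently, draw independent uniform elements $U_{i,g}$ of $\mathbb Z/g\mathbb Z$. Put
$$e_i(k)=\big(G_{k,i},\ k+U_{i,G_{k,i}}\bmod G_{k,i}\big).$$
This is injective in $k$, because $1\le k\le G_{k,i}$.

If $k\sim q$, the first coordinates are distributed as $(G_i)_i$. Given them and $k$, the second coordinates are independent and uniform. ∎

*Proof of Theorem 2.2.* Consider a chance step $m$ that belongs to some $O_n$. Apply Lemma A.1 to $K_m$, using a single class if there is a finite majorant. For each class $j$, independently apply Lemma A.2 to $q_j$, with one injection $e^{m,j}_n$ for each $n$ with $m\in O_n$.

If the history selects slot $(j,k)$, let $x_m=\eta_{j,k}$. Give the selected slot the name
$$\ell_{m,n}=(j,e_n^{m,j}(k))$$
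for decision $n$. By the two lemmata, at a fixed history the signal and its names have the joint law
$$K_m(x_{<m};dx_m)\prod_{n\colon m\in O_n}r_m(\ell_{m,n}\mid x_m). \tag{A.2}$$
Here $r_m(\cdot\mid x_m)$ is a probability on names that depends only on the class containing $x_m$. Generate each remaining chance step as a Borel function of the history and a uniform variable.

Let $\Omega$ be the product space carrying $x_0$, these independent random elements, and the $u_n$. Let $\mathscr E=\mathscr U(\Omega)$. The recursion just described defines a Borel map $\xi$. Put $\lambda_n=(\ell_{m,n})_{m\in O_n}$, which is Borel and takes countably many values.

In a given scenario, a name determines its slot, by injectivity, and hence the signal. Together with $x_0$, the label therefore determines $z_n$. This defines $\zeta_{n,\ell}$ as the restriction of a Borel map. The set $D_{n,\ell}$ is analytic, so $\mathscr F_{n,\ell}\subseteq\mathscr E$.

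By Definition 2.1(3), the product $\prod_{m\in O_n}r_m(\ell_{m,n}\mid x_m)$ depends on the signals only through $z_n$, in a Borel way. Call it $r_n(\ell\mid z_n)$. As there are countably many labels, both (A.1) and $\xi\circ\operatorname{Out}^s$ are universally measurable.

The random elements of each step are independent of those of earlier steps. The joint law of the play and all names is therefore obtained by composing, in order, $P_0$, the kernels (A.2), the remaining chance kernels, and the laws of $t_{\lambda_n}(z_n,u_n)$. Each name $\ell_{m,n}$ occurs only in its own factor $r_m$ and in the kernel of decision $n$. Summing over names thus replaces the kernel of decision $n$ by (A.1). The law of the play is $P^\sigma$. ∎

For the next two lemmata and the proof of Theorem 2.3, let $\mu$ on $\Lambda$ witness (RVM). The set $\Lambda$ carries the σ-algebra of all its subsets. After adding a null set, we may assume that it has at least the cardinality of the continuum.

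**Lemma A.3.** *Let $(\Omega,\mathscr E,\mathbb P)$ be a probability space, $Z$ a Borel space, and $\mathcal I$ the set of injections $Z\to\Lambda$. Then $\mathbb P$ extends to a complete probability measure on $\Omega\times\mathcal I$ such that:*

1. *for every measurable $\zeta\colon\Omega\to Z$, the map $(\omega,\iota)\mapsto\iota(\zeta(\omega))$ is measurable, has law $\mu$, and is independent of $\mathscr E$;*
2. *for every $\ell\in\Lambda$, the set $\{\ell\in\iota(Z)\}$ is null.*

*Proof.* For countable $C\subseteq\Lambda$, let $\mathcal I_C$ be the set of injections avoiding $C$. We claim that $\mathcal I_C$ meets every measurable subset of $\Lambda^Z$ of positive $\mu^{\otimes Z}$-measure.

Such a set depends on countably many coordinates $z_1,z_2,\dots$. It contains a set $B=\bigcap_kB_k$ of positive measure, where $B_k$ depends on the first $k$ of them. By Fubini's theorem, and since countable sets are $\mu$-null, we can successively choose distinct $\ell_1,\ell_2,\ldots\notin C$ such that each section of $B$ at $(\ell_1,\dots,\ell_k)$ has positive measure. This sequence lies in every $B_k$. It extends to an element of $\mathcal I_C$, which proves the claim.

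Consider the subsets of $\mathcal I$ that agree, on some $\mathcal I_C$, with a measurable set $B'\subseteq\Lambda^Z$. They form a σ-algebra. By the claim, assigning them the value $\mu^{\otimes Z}(B')$ defines a probability measure $Q$, with $Q(\mathcal I_C)=1$ for all $C$.

On $\Omega\times\mathcal I$, take the σ-algebra generated by $\mathscr E$, the sets $\Omega\times\mathcal I_C$, and all maps $\iota(\zeta(\omega))$. Each of its members $E$ agrees, on some $\Omega\times\mathcal I_C$, with a set
$$\big\{(\omega,\iota)\mid(\omega,(\iota(\zeta_k(\omega)))_{k\ge1})\in B\big\},$$
where $B\subseteq\Omega\times\Lambda^{\mathbb N^*}$ is product measurable. Let $k^*(\omega)$ be the least $j$ with $\zeta_j(\omega)=\zeta_k(\omega)$, which is a measurable function of $\omega$. The section $E_\omega$ satisfies
$$Q(E_\omega)=\mu^{\otimes\mathbb N^*}\big\{(\ell_j)_j\mid(\omega,(\ell_{k^*(\omega)})_k)\in B\big\}.$$
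This is measurable in $\omega$ by Fubini's theorem. The completion of $E\mapsto\int Q(E_\omega)\,d\mathbb P$ has both required properties. ∎

**Lemma A.4.** *Let $p$ be a probability measure on a Borel space $Z$. If all sections $E_\ell$ of a set $E\subseteq\Lambda\times Z$ are universally measurable, then $E$ is measurable for the completion of $\mu\otimes p$.*

*Proof.* Give $Z$ a compatible Polish topology with countable base $(V_j)$. For $\varepsilon>0$, choose closed $F_\ell$ and open $G_\ell$ with $F_\ell\subseteq E_\ell\subseteq G_\ell$ and $p(G_\ell\setminus F_\ell)<\varepsilon$. The set
$$\bigcup_\ell\{\ell\}\times G_\ell=\bigcup_j\{\ell\mid V_j\subseteq G_\ell\}\times V_j$$
is product measurable. By taking complements, so is $\bigcup_\ell\{\ell\}\times F_\ell$. These two sets enclose $E$ and differ by measure at most $\varepsilon$. ∎

*Proof of Theorem 2.3.* Start from $(X_0,P_0)$ and extend the probability space step by step, completing it each time.

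– At a chance step, add an independent uniform variable, and generate $x_m$ as a Borel function of it and the history.

– At a decision step, add $u_n$ and then apply Lemma A.3 to $Z_n$, obtaining a random injection $\iota_n$.

This defines $\xi$. Put
$$\lambda_n(\omega,a)=\iota_n\big(f_n(\xi_{<n}(\omega,a))\big),\qquad \zeta_{n,\ell}=\iota_n^{-1}(\ell),\qquad r_n(\cdot\mid z)=\mu.$$
Each $D_{n,\ell}$ is null by Lemma A.3(2), so $\mathscr F_{n,\ell}\subseteq\mathscr E$ by completeness.

By Lemma A.4, every family $(t_\ell)$ is jointly measurable for the completion of $\mu\otimes p\otimes\mathrm{Leb}$, for every probability $p$ on $Z_n$. Fubini's theorem then shows that (A.1) is universally measurable.

Fix a strategy profile. Suppose inductively that $x_{<n}$ is measurable on the space constructed before step $n$, with the required law. For a chance step, the induction step is immediate. For a decision step, Lemma A.3(1) shows that $(\iota_n(z_n),x_{<n},u_n)$ has law
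$$\mu\otimes\operatorname{law}(x_{<n})\otimes\mathrm{Leb}.$$
Apply Lemma A.4 on $X_{<n}\times[0,1]$. It shows that $x_n=t_{\iota_n(z_n)}(z_n,u_n)$ is measurable. By Fubini's theorem, its conditional law given $x_{<n}$ is (A.1). ∎

We turn to the necessary conditions. Fix an $\varepsilon$-realisation, a strategy of the idle agent, and $n\in M$. Write $L_a=L^n_a$. Let $\Lambda$ now denote the set of endogenous information sets of step $n$, and let $\lambda(\omega,a)$ be the one reached in scenario $\omega$ after the actions $a\in A_{<n}$.

For $C\subseteq\Lambda$, put
$$\tilde Z_C=\{(\mathfrak p,\omega)\mid\mathfrak p\in C,\ \omega\in D_{\mathfrak p}\}.$$
Call $E\subseteq\tilde Z_\Lambda$ measurable if each section $E_{\mathfrak p}$ lies in $\mathscr F_{\mathfrak p}$. For countable $C$, the formula $\nu_C(E)=\sum_{\mathfrak p\in C}\mathbb P(E_{\mathfrak p})$ defines a σ-finite measure.

**Lemma A.5.** *For each $a$, the map $\omega\mapsto(\lambda(\omega,a),\omega)$ is measurable. Its law $Q_a$ has the following properties.*

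1. *For countable $C$, the restriction of $Q_a$ to $\tilde Z_C$ is at most $\nu_C$.*
2. *For each measurable $E$, there is a universally measurable $\varphi\colon Z_n\to[0,1]$ with $|Q_a(E)-\int\varphi\,dL_a|\le\varepsilon$ for all $a$.*
3. *For each Borel $B\subseteq Z_n$, there is a measurable $E$ with $|Q_a(E)-L_a(B)|\le\varepsilon$ for all $a$.*

*Proof.* Fix distinct $b,b'\in X_n$. Playing $b$ on $E$ and $b'$ elsewhere is a rule. Combine it with the constant rules $a$ at earlier steps and with arbitrary later rules. The inverse image of $E$ is then the set on which $x_n=b$, which is an event by Definition 1.3. This proves measurability, and Property 1 follows by summing over $\mathfrak p\in C$.

Now let $s_n\sim_n\sigma_n$ be any related pair. Let $E$ be the set on which $s_n$ plays $b$, and put $\varphi=\sigma_n(\cdot\,;\{b\})$. Given $a$, complete $s_n$ to a profile as above, and complete $\sigma_n$ to a related profile $\sigma$. Then $Q_a(E)$ differs from $\int\varphi(z_n)\,dP^\sigma$ by at most $\varepsilon/2$.

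Under $P^\sigma$, the earlier actions differ from $a$ with probability at most $\varepsilon/2$. Couple this play with the play under the fixed actions $a$, using the same noise at chance steps. The coupling shows that $\int\varphi(z_n)\,dP^\sigma$ differs from $\int\varphi\,dL_a$ by at most $\varepsilon/2$.

Property 2 follows because every rule occurs in $\sim_n$. Property 3 follows because the behaviour rule that plays $b$ on $B$ and $b'$ elsewhere occurs in it. ∎

For $\varepsilon=0$, Properties 2 and 3 imply
$$\Big\|\Big(\sum_jc_jQ_{a_j}\Big)^+\Big\|=\Big\|\Big(\sum_jc_jL_{a_j}\Big)^+\Big\| \tag{A.3}$$
for all sequences $(a_j)$ and all absolutely summable real sequences $(c_j)$.

**Lemma A.6.** *Let $(Q_a)$ and $(L_a)$ be families of probability measures with the same index set, satisfying (A.3). Suppose that the $L_a$ are defined on a Borel space. If $(Q_a)$ is majorised, then so is $(L_a)$.*

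*Proof.* By the Halmos–Savage theorem [10], a family dominated by a σ-finite measure is dominated by a countable mixture of its members. Let $Q=\sum_j2^{-j}Q_{a_j}$ be such a mixture, and put $L=\sum_j2^{-j}L_{a_j}$. By (A.3),
$$\|(L_a-tL)^+\|=\|(Q_a-tQ)^+\|\longrightarrow0\qquad(t\to\infty).$$
Hence $L_a\ll L$ for all $a$.

Write $q_a=dQ_a/dQ$ and $l_a=dL_a/dL$. For all finite linear combinations and all $t\in\mathbb R$, (A.3) gives
$$\int\Big(\sum_ic_iq_{b_i}-t\Big)^+dQ=\int\Big(\sum_ic_il_{b_i}-t\Big)^+dL.$$
As functions of $t$, these integrals determine the laws of the two linear combinations. By the Cramér–Wold theorem, $(q_{b_i})_i$ under $Q$ and $(l_{b_i})_i$ under $L$ have the same law, for every sequence $(b_i)$.

Since $L^1(L)$ is separable, we can choose $(b_i)$ such that the $l_{b_i}$ are dense among the $l_a$. If $\nu$ is a majorant of $(Q_a)$, then
$$\sup_iq_{b_i}\le(dQ/d\nu)^{-1}<\infty\qquad Q\text{-almost surely}.$$
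Therefore $h=\sup_il_{b_i}$ is finite $L$-almost surely. The measure $h\,dL$ is σ-finite and, by density, lies above every $L_a$. ∎

**Lemma A.7.** *Let $L$ be a kernel between Borel spaces whose range is not norm separable. Then there are $\delta>0$ and a Borel set $T$ of parameters, isomorphic to the Cantor space, such that $\|L_a-L_{a'}\|>\delta$ for distinct $a,a'\in T$.*

*Proof.* Take a countable algebra $(B_k)$ generating the σ-algebra of the target, so that
$$\|L_a-L_{a'}\|=2\sup_k|L_a(B_k)-L_{a'}(B_k)|.$$
Give the parameter space a Polish topology with the same Borel sets in which all maps $a\mapsto L_a(B_k)$ are continuous [13, Theorem 13.11]. Then $O_\delta=\{(a,a')\mid\|L_a-L_{a'}\|>\delta\}$ is open.

Non-separability gives $\delta>0$ and an uncountable set $T_0$ whose distinct pairs lie in $O_\delta$. After removing countably many points, $T_0$ has no isolated points. Every open set meeting $T_0$ therefore contains the closures of two arbitrarily small open sets which meet $T_0$ and whose product lies in $O_\delta$. Iterating this yields a Cantor scheme, and its limit set is the required $T$. ∎

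*Proof of Theorem 2.4.* If $\Lambda$ is countable, then $\nu_\Lambda$ is a majorant of $(Q_a)$, and Lemma A.6 applies.

Suppose instead that (RVM) fails, and let $\rho$ be any probability measure on $A_{<n}$. By Lemma A.5(2), $a\mapsto Q_a(\tilde Z_C)$ is universally measurable for every $C\subseteq\Lambda$. Thus
$$C\longmapsto\int Q_a(\tilde Z_C)\,\rho(da)$$
is a probability measure on all subsets of $\Lambda$. It is carried by a countable set $C$. Otherwise, its normalised restriction to the points of mass zero would witness (RVM).

Consequently, $A_\rho=\{a\mid Q_a(\tilde Z_C)=1\}$ has full $\rho$-measure, and $\nu_C$ is a majorant of $(Q_a)_{a\in A_\rho}$. By Lemma A.6, the family $(L_a)_{a\in A_\rho}$ is majorised. In particular, it is norm separable.

If the whole range of $L$ were not separable, take $T$ from Lemma A.7 and a non-atomic $\rho$ on $T$. Then $A_\rho\cap T$ would be uncountable, contradicting the separability just proved.

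Hence there is a sequence $(a_j)$ such that the $L_{a_j}$ are dense in the range of $L$. For $\rho=\sum_j2^{-j}\delta_{a_j}$, the set $A_\rho$ contains every $a_j$. A majorant of the $L_{a_j}$ also lies above all their norm limits. ∎

*Proof of Proposition 2.5.* Write $\lambda(a)$ for the information set, so that $Q_a(E)=\mathbb P(E_{\lambda(a)})$. Any two $Q_a$ are equal or mutually singular. By (A.3), the same holds for the $L_a$.

If there were uncountably many different $L_a$, Lemma A.7 would give a Cantor set $T$ on which $\lambda$ is injective. For every $B\subseteq T$, the function $a\mapsto Q_a(\tilde Z_{\lambda(B)})$ would equal $1_B$ on $T$. By Lemma A.5(2), every subset of $T$ would then be universally measurable, which is false. ∎

### A.3 Section 3

Under direct monitoring, $L^n_a=p_n\otimes K^n_a$, where $p_n$ is the law of $g_n(x_0)$. Hence (A.3) holds between the families $L^n$ and $K^n$.

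*Proof of Theorem 3.2.* If every $K^n$ is majorised, then $G$ has majorised monitoring with $O_n=\{m(n)\}$. Both "if" statements follow from Theorems 2.2 and 2.3. Both converses follow from Theorem 2.4, since Lemma A.6 transfers the existence of a majorant from $L^n$ to $K^n$. ∎

*Proof of Theorem 3.3.* (Ad "if"): Let $\varepsilon>0$. For each observed signal, with kernel $K$, choose a finite $\nu$ as in the definition of uniform integrability, and a point $y_0$. Replace $K$ by the kernel
$$K'_a=K_a\wedge\nu+\|(K_a-\nu)^+\|\,\delta_{y_0},$$
which is Borel by [5, V.58]. It has the finite majorant $\nu+\delta_{y_0}$, and $\|K_a-K'_a\|\le2\varepsilon$.

Realise the modified game as in the proof of Theorem 2.2. Each signal has a single class, so $r_n$ does not depend on $z$. Choose a finite set $C_n$ of labels with $r_n(C_n)\ge1-\varepsilon$. Merge all other labels into one, with trivial exogenous information, and apply Lemma 1.4 again.

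The new rules are those old rules that play one constant action outside $C_n$, and they induce the same outcomes. Relate a new rule to $\sigma_n$ if it was related to some $\sigma'_n$ with
$$\sup_z\|\sigma_n(z;\cdot)-\sigma_n'(z;\cdot)\|\le2\varepsilon.$$
Every new rule occurs in this relation. Every $\sigma_n$ occurs as well: take $t_\ell=t$ on $C_n$, where $t$ represents $\sigma_n$, and a constant elsewhere.

The kernel of each of the $N$ steps has changed by at most $2\varepsilon$. We therefore obtain a $2N\varepsilon$-realisation with finitely many endogenous information sets.

(Ad "only if"): Suppose that $K=K^n$ is not uniformly integrable. Then there is $\delta>0$ such that every finite $\nu$ admits some $a$ with $\|(K_a-\nu)^+\|>\delta$.

Fix $J\in\mathbb N^*$. Successively choose $a_1,\dots,a_J$ and Borel sets $B'_j$ with
$$K_{a_j}(B'_j)-\frac{2J}{\delta}\sum_{i<j}K_{a_i}(B'_j)>\delta.$$
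Then $K_{a_i}(B'_j)<\delta/(2J)$ for $i<j$. Thus the disjoint sets $B_j=B'_j\setminus\bigcup_{i>j}B'_i$ satisfy $K_{a_j}(B_j)\ge\delta/2$.

Let $c_1,\dots,c_J$ be independent fair signs. By symmetry and Jensen's inequality,
$$\mathbb E\Big\|\Big(\sum_jc_jL^n_{a_j}\Big)^+\Big\|=\frac12\,\mathbb E\Big\|\sum_jc_jK_{a_j}\Big\|\ge\frac12\sum_j\mathbb E\Big|\sum_ic_iK_{a_i}(B_j)\Big|\ge\frac{J\delta}4.$$

Now take an $\varepsilon$-realisation with $k<\infty$ endogenous information sets at step $n$. By Lemma A.5(1), the $Q_a$ have densities at most one with respect to $\nu_\Lambda$, whose mass is at most $k$. The Cauchy–Schwarz inequality gives
$$\mathbb E\Big\|\Big(\sum_jc_jQ_{a_j}\Big)^+\Big\|\le\frac{k\sqrt J}2.$$
By Lemma A.5(3), it follows that $J\delta/4\le k\sqrt J/2+J\varepsilon$. Letting $J\to\infty$ yields $\varepsilon\ge\delta/4$. ∎
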